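# "Geometric" Real Slepian–Wolf Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dey, Jaggi and Langberg achieved the Slepian–Wolf rate-region with order $n/\log n$ quantized random real measurements. We show that one deterministic measurement per source is enough. Encoder $i$ sends the integer part of $\sum_j\beta_i^{n-j}X_{i,j}$, at rate $\log\beta_i$. For binary sources, the bases may be any distinct rationals in $(1,2)$. For any number of encoders and every stationary ergodic source with side information, this code has the least equivocation rate possible at its rates. For i.i.d. sources inside the rate-region its symbol error rate vanishes, and an explicit modification of arbitrarily small rate makes the block error probability exponentially small. The proofs rest on a worst-case packing theorem for these sums. We also show that, with correlated side information, linear programming decoding cannot reach the Slepian–Wolf limit for any real encoding matrix.

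## I. Introduction

The theorem of Slepian and Wolf [1] determines the rates at which correlated sources can be compressed separately and recovered jointly. Dey, Jaggi and Langberg [3] showed that the encoders may be linear over $\mathbb R$. Their *Real Slepian–Wolf Codes* (RSWCs) multiply the source by a random matrix and quantize each output, and the decoder solves integer programs. They asked how structured matrices would perform, and hoped that some would allow decoding by linear programming (LP).

We study a matrix with a single row, which is a geometric progression. The encoder runs the recursion
$$v\leftarrow\beta v+x_j$$
and sends $\lfloor v\rfloor$. It uses no randomness, involves no search for a good code, and does not know the source statistics.

We prove that these encoders are optimal over the whole rate-region. For example, let two binary sources use the bases $3/2$ and $5/3$. The receiver then lacks only $o(n)$ bits for *every* stationary ergodic pair whose rate-region contains $(\log\frac32,\log\frac53)$.

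There is no ensemble to average over, so the usual union bound is unavailable. We replace it with a packing theorem: on every product set, the bins of these encoders obey the same exponential size bound as random bins.

The question about LP decoding has a negative answer. For a binary source with correlated side information, the LP relaxation of the decoder in [3] has a rate penalty that no choice of matrix or interval quantizers removes.

Section II reviews earlier work. Section III defines the codes and states the results. The packing theorem is proved in Section IV and applied in Sections V and VI. Section VII treats LP decoding, and Section VIII lists open problems.

## II. Background and Definitions

### A. The Slepian–Wolf theorem

Let $\mathcal A_1,\dots,\mathcal A_k\subset\mathbb R$ be finite, and put $\mathcal A=\prod_i\mathcal A_i$. The source $(X_j,Z_j)_{j\ge1}$ is stationary and ergodic, with $X_j=(X_{1,j},\dots,X_{k,j})\in\mathcal A$ and $Z_j$ in a finite set $\mathcal Z$. Encoder $i$ sees $X_{i,1},\dots,X_{i,n}$. The receiver sees $\mathbf Z=(Z_1,\dots,Z_n)$ and wants $\mathbf X=(X_1,\dots,X_n)$.

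For $S\subseteq[k]=\{1,\dots,k\}$, let $\mathbf X_S$ be the data of the encoders in $S$, and put
$$H_S=\lim_{n\to\infty}\tfrac1nH(\mathbf X_S\mid\mathbf X_{S^c},\mathbf Z),\qquad R(S)=\sum_{i\in S}R_i .$$

**Theorem 1** ([1], [2]). *The rate-region consists of the vectors $(R_1,\dots,R_k)$ with $R(S)\ge H_S$ for all $S$.*

The rates are *strictly inside* the region if $R(S)>H_S$ for all nonempty $S$. Logarithms are binary, $\|\cdot\|$ is the maximum norm, and $\lfloor\cdot\rfloor$ acts coordinatewise. A *unit cube* is a translate of a product of intervals $[0,1)$. A *cell* is a unit cube with integer corners.

### B. Linear and arithmetic codes

Random linear codes over finite fields achieve the rate-region [4]. Deterministic universal codes can be obtained by concatenation [5]. The new point here is that one fixed scalar recursion is already optimal.

For equiprobable bits, our encoder is, up to a constant factor, the distributed arithmetic code of Grangetto, Magli and Olmo [6]. These codes have been studied extensively [7]. We know of no proof in that literature that they reach the Slepian–Wolf limit.

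### C. Self-similar and self-affine measures

The closest results come from fractal geometry. Without side information and with $k=1$, Theorem 2 below follows from Hochman's theorem [8] for i.i.d. sources, and from Jordan and Rapaport [10] for ergodic sources. Shmerkin's $L^q$ theorem [9] gives Theorem 6 when $k=1$ and all the sets $T_j$ are equal. Random and Markov-driven versions on the line appear in [11], [12].

In higher dimensions, Rapaport [13] and Feng [14] treat i.i.d. digits when each coordinate determines the whole digit. In our setting, this means that all the encoders see copies of one source. Recent preprints [15]–[17] remove exponential separation from these i.i.d. dimension theorems. We keep a separation assumption, but allow arbitrary correlation, memory and side information.

Our proof borrows several ideas. The use of separation to produce a summand of positive entropy is Hochman's. The study of extremal heavy cells follows Shmerkin, and the passage to ergodic sources by blocking follows [10]. The alignment with coordinate axes caused by unequal bases comes from [13]. The absence of long progressions as an obstacle to additive structure appears in [19], and Gaussian smoothing across scales in [20]. The proof of Theorem 6 does not invoke results from these papers.

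## III. Geometric RSWC Model

**Encoder.** Fix **distinct** real numbers $\beta_1,\dots,\beta_k>1$. Put $R_i=\log\beta_i$ and $\Lambda=\operatorname{diag}(\beta_1,\dots,\beta_k)$. For a word $x\in\mathcal A^n$, let
$$V(x)=\sum_{j=1}^n\Lambda^{n-j}x_j,\qquad U=\lfloor V(\mathbf X)\rfloor .$$
Encoder $i$ sends coordinate $i$ of $U$. This depends only on its own data and takes $nR_i+O(1)$ bits.

Call a pair $(\beta,\mathcal B)$ *separated* if there is $c_0\in(0,1]$ such that
$$\Big|\sum_{j=1}^n\beta^{n-j}(x_j-x'_j)\Big|\ge c_0^n\quad\text{for all }n\text{ and all distinct }x,x'\in\mathcal B^n .$$
We assume that every $(\beta_i,\mathcal A_i)$ is separated.

This holds if $\mathcal B\subset\mathbb Z$ and $\beta=a/b$ in lowest terms, with $a>\operatorname{diam}\mathcal B$. The sum is then a multiple of $b^{1-n}$, and it is nonzero by the rational root theorem. So the available rates are dense. For binary alphabets, every rational in $(1,2)$ meets all the separation hypotheses in this paper.

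**Decoder.** Given $\epsilon,\zeta>0$ and an integer $b$, let $G$ be the set of pairs $(x,z)\in\mathcal A^b\times\mathcal Z^b$ of positive probability such that
$$\Pr(x_S\mid x_{S^c},z)\ge2^{-b(H_S+\epsilon)}\quad\text{for all }S.$$
Cut the positions into $\lfloor n/b\rfloor$ blocks of length $b$ and a remainder. A *candidate* is a word $\hat x\in\mathcal A^n$ such that $\lfloor V(\hat x)\rfloor=U$ and at most a fraction $\zeta$ of the blocks of $(\hat x,\mathbf Z)$ lie outside $G$. The decoder lists the candidates, or outputs any one of them.

Our main result determines the performance of this code on every source.

**Theorem 2.** *For every stationary ergodic source,*
$$\lim_{n\to\infty}\tfrac1nH(\mathbf X\mid U,\mathbf Z)=\Theta:=\max_{S\subseteq[k]}\big(H_S-R(S)\big).$$
*No encoders of the same rates do better. The receiver can form a list of $2^{n\Theta+o(n)}$ words that contains $\mathbf X$ with probability tending to $1$. In particular, the equivocation is $o(n)$ on the whole closed rate-region.*

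Neither assumption on the bases can simply be dropped. Two encoders with base $3/2$ that see the same uniform bits send the same message, and fail although their rates lie in the region. With the golden ratio as base, the words $100$ and $011$ have equal value, so every i.i.d. binary source of full support has positive equivocation rate.

For i.i.d. sources, the infinite version of the code makes no errors, even on the boundary of the region.

**Theorem 3.** *If the source is i.i.d. and $R(S)\ge H_S$ for all $S$, then $(X_j)_{j\ge1}$ is almost surely a function of $Y=\sum_{j\ge1}\Lambda^{-j}X_j$ and $(Z_j)_{j\ge1}$.*

Small equivocation alone does not imply few symbol errors. Call the source *non-degenerate* if there is $p_0>0$ such that, given any finitely many pairs $(X_l,Z_l)$ with $l\ne j$, each $X_{i,j}$ takes each of the values $\min\mathcal A_i$ and $\max\mathcal A_i$ with probability at least $p_0$. After unused letters are deleted, this includes all i.i.d. sources and all functions of finite Markov chains with positive transition probabilities.

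**Theorem 4.** *Suppose that each $(\beta_i,\mathcal A_i-\mathcal A_i)$ is separated, the source is non-degenerate, and the rates are strictly inside the region. For every $\delta>0$, the decoder can be chosen so that the probability of $\delta n$ or more wrong positions tends to $0$. For i.i.d. sources it is at most $2^{-cn}$, for some $c>0$ and all large $n$.*

The remaining errors can be removed while keeping a single measurement.

**Theorem 5.** *In the setting of Theorem 4, let $\mathcal A_i\subseteq\{0,\dots,q-1\}$ and $\epsilon>0$. There are explicit rows $D_i\in\mathbb R^{1\times n}$, depending only on $\beta_i,q,\epsilon,n$, with the following properties. The message $\lfloor D_i\mathbf X_{\{i\}}\rfloor$ has rate at most $R_i+\epsilon$ for large $n$. The block error probability tends to $0$, exponentially fast for i.i.d. sources.*

All four theorems follow from a statement about individual sequences. An *$S$-section* of $T\subseteq\mathcal A$ is a subset of $T$ whose elements agree in all coordinates outside $S$. Fix numbers $\sigma_S\ge1$, with $\sigma_\emptyset=1$. Call $T$ *admissible* if, for every $S$, its $S$-sections have at most $\sigma_S$ elements.

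**Theorem 6** (packing). *Let $\theta^*=\max_S(\log\sigma_S-R(S))$. For all admissible $T_1,\dots,T_n$ and every unit cube, at most $2^{n\theta^*+o(n)}$ words $x\in T_1\times\dots\times T_n$ have $V(x)$ in that cube. The $o(n)$ term is uniform over the sets and the cube.*

Finally, consider general RSWCs for one binary source. The encoder applies any real $m\times n$ matrix and quantizes output $r$ into $L_r\ge2$ intervals. Its rate is $\frac1n\sum_r\log L_r$.

An *LP decoder* minimizes over $x\in[0,1]^n$ a linear function that depends only on $\mathbf Z$. Its constraints are upper and lower bounds on the $m$ measurements and on the sums $\sum_{j:Z_j=z}x_j$. The bounds may depend on the message and on $\mathbf Z$. It succeeds if $\mathbf X$ is the only minimizer. This includes the LP relaxation of the integer program in [3].

**Theorem 7.** *Let the source be i.i.d., with $X_1$ binary, $I(X_1;Z_1)>0$ and $H(X_1\mid Z_1)>0$. There is $c>0$, depending only on the source, such that every sequence of RSWCs whose LP decoders succeed with probability tending to $1$ has rate at least $H(X_1\mid Z_1)+c$ for large $n$.*

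Below, $c$ denotes positive constants that may change from line to line.

## IV. Proof of Theorem 6

Write $\beta_-=\min_i\beta_i$, $\beta_+=\max_i\beta_i$ and $r=\max_{a\in\mathcal A}\|a\|/(\beta_--1)$. If $x''$ has length $\ell$, then
$$V(x'x'')=\Lambda^\ell V(x')+V(x''),\qquad \big|(\Lambda^{-\ell}V(x''))_i\big|\le r(1-\beta_i^{-\ell}).\tag{1}$$

For $J\subseteq[k]$, let $V_J$ be the coordinates of $V$ in $J$. Let $M_J(n)$ be the largest number of words, in a product of $n$ admissible sets, whose values $V_J$ lie in one unit cube. In particular, $M_\emptyset(n)\le\sigma_{[k]}^n$.

Suppose that $V_J(x'x'')$ lies in a given unit cube. By (1), $V_J(x')$ lies in one of $O(1)$ cells. Once $x'$ is fixed, $V_J(x'')$ lies in a known unit cube. Hence $M_J(n'+n'')\le cM_J(n')M_J(n'')$, and the limit
$$\theta_J=\lim_{n\to\infty}\tfrac1n\log M_J(n)$$
exists. We must show that $\theta_{[k]}\le\theta^*$.

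For the next three lemmas, fix a nonempty $J$ and write $\theta=\theta_J$. The maps $V,\Lambda$ are restricted to the coordinates in $J$, but words keep all $k$ coordinates.

Call $E\subseteq\mathbb R^J$ *$L$-thin* if the following holds. Whenever $w\in\mathbb R^J$ satisfies $1\le|w_i|\le2$ for one $i$ and $|w_l|\le1/L$ for all $l\ne i$, at most half of any progression $y+w,\dots,y+Lw$ lies at distance less than $1$ from $E$. Write $[A]_s=\lfloor\Lambda^sA\rfloor$.

We begin with a general lemma, proved in the Appendix. It says that a sum which is thin at most scales cannot hide a summand of positive entropy.

**Lemma 8.** *Let $h>0$ and $\tau=h/(20R(J))$. For every $L$ there is $\gamma>0$ such that, for all large $N$, no finitely supported random vectors $B,C$, with $A=B+C$, and no $L$-thin sets $E_1,\dots,E_N$ satisfy all of the following:*

(a) $H([B]_N\mid[B]_0,C)\ge hN$;

(b) $I(B;C)\le\gamma N$ *and* $I(B;[A]_N\mid[A]_0)\le\gamma N$;

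(c) $\sum_{s=1}^N\Pr(\Lambda^sA\notin E_s)\le\tau N$.

Given $T_1,\dots,T_n$, call a cell *$\delta$-heavy* if it contains the values of at least $2^{(\theta-\delta)n}$ words of $\prod_jT_j$. Call those words $\delta$-heavy as well.

**Lemma 9.** *Suppose that $\eta>0$ and $\theta_{J\setminus\{i\}}\le\theta+R_i-3\eta$ for all $i\in J$. For every $\tau>0$ there are $L$ and $\delta>0$ with the following property. For large $n$ and any admissible $T_1,\dots,T_n$, there are $L$-thin sets $E_1,\dots,E_n$ such that every $\delta$-heavy word $x$ has $\Lambda^{s-n}V(x)\in E_s$ for all but $\tau n$ values of $s$.*

**Proof.** Put $\delta=\eta\tau/4$. Let $f_s(y)$ count the words $x\in T_1\times\dots\times T_s$ with $\|V(x)-y\|\le r+1$. By (1), deleting the last $\ell$ symbols of such a word leaves a prefix $x'$ with
$$\|V(x')-\Lambda^{-\ell}y\|\le r+\beta_-^{-\ell}.\tag{2}$$
Consequently, with $c$ independent of $\ell$,
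$$f_s(y)\le cM_J(\ell)\,f_{s-\ell}(\Lambda^{-\ell}y).\tag{3}$$
Fix a large $\ell$, and put $L=\lceil\beta_+^\ell\rceil$. Set $E_s=\emptyset$ for $s<\ell$, and otherwise
$$E_s=\{y:\ f_s(y)>2^{(\theta-\eta)\ell}f_{s-\ell}(\Lambda^{-\ell}y)\}.$$

*The sets are thin.* Take $w$ and $i$ as in the definition, and put $L_i=\lfloor\beta_i^\ell/8\rfloor$. Consider a run of $L_i$ consecutive terms of the progression. Suppose that $t\ge1$ of them are at distance less than $1$ from $E_s$, and choose a nearby point $y_j\in E_s$ for each.

These points differ by at most $2L_i+2$ in coordinate $i$, and by at most $3$ in the others. So, for large $\ell$, the points $\Lambda^{-\ell}y_j$ are within $1/2$ of one another. Let $f^*=\min_jf_{s-\ell}(\Lambda^{-\ell}y_j)$, which is positive by (3).

By (2), the words counted by the various $f_s(y_j)$ have at most $f^*$ prefixes in total. Given the prefix, the value of the suffix in the coordinates $J\setminus\{i\}$ lies in a box of bounded size. Each word is counted for boundedly many $j$, because $|w_i|\ge1$. Therefore
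$$t\,2^{(\theta-\eta)\ell}f^*\le c f^*M_{J\setminus\{i\}}(\ell).$$
For large $\ell$ this gives $t\le\beta_i^\ell2^{-\eta\ell}\le L_i/4$. The whole progression is covered by at most $2L/L_i$ runs, so $E_s$ is $L$-thin.

*Heavy words usually lie in them.* Let $x$ be $\delta$-heavy. Put $y_s=\Lambda^{s-n}V(x)$ and $\phi_s=\log f_s(y_s)$. Then $0\le\phi_s\le s\log|\mathcal A|$ and $\phi_n\ge(\theta-\delta)n$. Telescoping, and using (3) for the last $\ell$ terms, gives
$$\sum_{s=\ell}^n(\phi_s-\phi_{s-\ell})\ge\ell(\theta-\delta)n-O(\ell^2).$$
For large $\ell$, every term is at most $(\theta+\delta)\ell$ by (3). If $y_s\notin E_s$, the term is at most $(\theta-\eta)\ell$. The number of such $s$ is therefore at most $2\delta n/\eta+O(\ell)$, which is at most $\tau n$ for large $n$. ∎

We now combine the two lemmas.

**Lemma 10.** *Either $\theta_J\le\log\sigma_{J^c}$, or $\theta_J\le\theta_{J\setminus\{i\}}-R_i$ for some $i\in J$.*

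**Proof.** Suppose not. Choose $\eta>0$ so that the hypothesis of Lemma 9 holds and $\theta\ge\log\sigma_{J^c}+3\eta$.

*An extremal distribution.* Let $Q(n,\delta)$ be the largest possible number of $\delta$-heavy cells. It is positive for large $n$. Put
$$d(\delta)=\limsup_{n\to\infty}\tfrac1n\log Q(n,\delta),\qquad d=\lim_{\delta\downarrow0}d(\delta).$$
Along a sequence $n\to\infty$, choose $\delta_n\to0$ and admissible sets with at least $2^{dn-o(n)}$ cells that are $\delta_n$-heavy. Pick one of these cells $U$ uniformly, and then a uniform word $X$ with value in that cell. Thus
$$H(X\mid U)\ge\theta n-o(n),\qquad H(X)\ge(\theta+d)n-o(n).\tag{4}$$

Write $X=X'X''$, with lengths $n'=\lfloor\kappa n\rfloor$ and $N=n-n'$. Here $\kappa\in(0,1/2)$ is fixed and so small that $c_0^{n'}\beta_-^N\ge1$, where $c_0$ is a common separation constant.

*The two parts are nearly independent.* Fix $\delta>0$. In any one cell, at most $c\,2^{(\theta-\delta)n'}M_J(N)$ words have a prefix that is not $\delta$-heavy for $T_1,\dots,T_{n'}$. At most $cM_J(n')2^{(\theta-\delta)N}$ have a suffix that is not $\delta$-heavy for the remaining sets. Both counts are $o(2^{(\theta-\delta_n)n})$.

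So $X'$ and $X''$ are $\delta$-heavy with probability $1-o(1)$. There are at most $Q(n',\delta)M_J(n')$ heavy prefixes, and similarly for suffixes. Letting $\delta\downarrow0$, we obtain
$$H(X')\le(\theta+d)n'+o(n),\qquad H(X'')\le(\theta+d)N+o(n).$$
Combining this with (4) and $H(X''\mid X',U)\le\log M_J(N)$ gives
$$I(X';X'')=o(n),\qquad H(X'\mid U)\ge\theta n'-o(n).\tag{5}$$

*The contradiction.* Put $B=V(X')$, $C=\Lambda^{-N}V(X'')$ and $A=B+C$. Then $[A]_N$ labels the cell $U$. Since $\|C\|\le r$, each of $[A]_0,[B]_0$ is determined up to $O(1)$ choices by the other, and also by $U$. We check the conditions of Lemma 8.

For (b), (5) gives $I(B;C)=o(n)$, and
$$I(B;U\mid[A]_0)\le H(X'\mid[A]_0)-H(X'\mid U,[A]_0)\le\log M_J(n')-H(X'\mid U)+O(1)\le o(n).$$

For (a), separation and the choice of $\kappa$ show that $[B]_N$ determines the coordinates of $X'$ in $J$. These leave at most $\sigma_{J^c}^{n'}$ possibilities for $X'$. Since $[B]_0$ is a function of $X'$,
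$$\begin{aligned}
H([B]_N\mid[B]_0,C)&\ge H(X'\mid[B]_0,X'')-n'\log\sigma_{J^c}\\
&\ge H(X'\mid[B]_0)-I(X';X'')-n'\log\sigma_{J^c}\\
&\ge3\eta n'-o(n).
\end{aligned}$$
The last step uses (5) and $H([B]_0\mid U)=O(1)$. Thus (a) holds with $h=\eta\kappa$.

For (c), take $\tau$ from Lemma 8 and apply Lemma 9 with $\tau/2$. We have $\Lambda^sA=\Lambda^{n'+s-n}V(X)$ and $N\ge n/2$. So the sets $E_{n'+1},\dots,E_n$ satisfy (c) for large $n$. This contradicts Lemma 8. ∎

Starting from $\theta_\emptyset\le\log\sigma_{[k]}$, induction with Lemma 10 gives
$$\theta_J\le\max_{I\subseteq J}\big(\log\sigma_{I^c}-R(J\setminus I)\big).$$
For $J=[k]$ the right side is $\theta^*$. This proves Theorem 6. ∎

## V. Proof of Theorem 2 and Theorem 3

We first extend Theorem 6 to blocks, with some exceptions allowed.

**Lemma 11.** *Fix $b$, $\zeta$ and $\vartheta\ge0$. Let $T_j\subseteq\mathcal A^b$ have $S$-sections of size at most $2^{b(R(S)+\vartheta)}$ for all nonempty $S$. Consider words whose $j$-th block lies in $T_j$ for all but at most a fraction $\zeta$ of the indices $j$. The number of them with $V(x)$ in a given unit cube is at most*
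$$2^{n(\vartheta+1/b+\zeta\log|\mathcal A|)+o(n)},$$
*uniformly over the sets and the cube.*

**Proof.** There are at most $2^{n/b}|\mathcal A|^{\zeta n+b}$ ways to choose the exceptional blocks, their contents, and the remainder. Fix these choices, and replace the exceptional sets $T_j$ by singletons. By (1), the value of the complete blocks lies in a known unit cube.

Identify each block with its value under $V$. The new bases $\beta_i^b$ are distinct, and are separated for the new alphabets. Apply Theorem 6, with $\theta^*=b\vartheta$. ∎

**Proof of Theorem 2.** For any encoders of the given rates and any $S$,
$$H(\mathbf X\mid U,\mathbf Z)\ge H(\mathbf X_S\mid U_S,\mathbf X_{S^c},\mathbf Z)\ge n(H_S-R(S))-o(n).$$

For the upper bound, apply the Shannon–McMillan theorem to the source and to each process $(X_{S^c},Z)$. It gives $\Pr(G)\to1$ as $b\to\infty$. By stationarity and Markov's inequality,
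$$\Pr(\mathbf X\text{ is not a candidate})\le\Pr(G^c)/\zeta .\tag{6}$$
For each $z$, the set $\{x:(x,z)\in G\}$ has $S$-sections of size at most $2^{b(H_S+\epsilon)}$. Lemma 11 bounds the number of candidates by
$$2^{n(\Theta+\epsilon+1/b+\zeta\log|\mathcal A|)+o(n)}.$$
Let $\epsilon,\zeta\to0$ and $b\to\infty$ slowly with $n$, in such a way that (6) tends to $0$. This gives the list. Fano's inequality for lists gives the equivocation. ∎

**Proof of Theorem 3.** Write $Z^\infty=(Z_j)_{j\ge1}$. Given $X_1,\dots,X_{j-1}$, knowing $Y$ is equivalent to knowing $\sum_{l\ge1}\Lambda^{-l}X_{j+l-1}$. Independence and the chain rule therefore give
$$H(\mathbf X\mid Y,Z^\infty)=nH(X_1\mid Y,Z^\infty).$$
Since $\|\Lambda^nY-V(\mathbf X)\|\le r$, the left side is at most $H(\mathbf X\mid U,\mathbf Z)+O(1)$. This is $o(n)$ by Theorem 2. So $X_1$ is almost surely a function of $(Y,Z^\infty)$. Replace $Y$ by $\Lambda Y-X_1$ and repeat. ∎

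*Remark.* Order the bases increasingly. Put $g_0=0$ and $g_i=\lim\frac1nH(U_1,\dots,U_i)$. By [18, Theorems 2.3 and 2.11], the law of $Y$ has dimension $\sum_i(g_i-g_{i-1})/R_i$ for every ergodic source. Theorem 2 evaluates this formula:
$$g_i=\min_{S\subseteq[i]}\Big(R(S)+\lim_{n\to\infty}\tfrac1nH(\mathbf X_{[i]\setminus S})\Big).$$

## VI. Typicality Decoding: Proof of Theorem 4 and Theorem 5

We apply the packing theorem to the *differences* between candidates and the source. A short list of these differences can be made without looking at a small part of the source. That part then rules out every difference of large weight. This uses both linearity and the uniformity over the sets $T_j$.

**Proof of Theorem 4.** Choose $\epsilon$ with $H_S+2\epsilon\le R(S)$ for all nonempty $S$. Choose an integer $m$ with $\log(|\mathcal A|^3|\mathcal Z|)\le\epsilon m$, and let $b$ be a multiple of $m$.

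Fix a residue class $F$ of positions modulo $m$, and condition on all $(X_l,Z_l)$ with $l\le n$ and $l\notin F$. For block $j$, define $T_j\subseteq(\mathcal A-\mathcal A)^b$ as follows. A block $P$ belongs to $T_j$ if some $(x,z)\in G$ satisfies
$$x_l=X_l+P_l,\qquad z_l=Z_l$$
at every position $l\notin F$ of block $j$. These sets depend only on the conditioned data.

To bound an $S$-section, fix $P_{S^c}$. There are at most $(|\mathcal A||\mathcal Z|)^{b/m}$ choices for $(x_{S^c},z)$, and then at most $2^{b(H_S+\epsilon)}$ for $x_S$. This determines $P$ outside $F$. There are at most $|\mathcal A|^{2b/m}$ choices on $F$. Hence the section has at most $2^{bR(S)}$ elements.

Let $\mathcal L_F$ be the set of words $P\in(\mathcal A-\mathcal A)^n$ such that:

- $\|V(P)\|<1$;
- at most a fraction $\zeta$ of the blocks lie outside their sets $T_j$;
- $P$ is nonzero in at least $\delta n/m$ positions of $F$.

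Lemma 11, applied to the alphabets $\mathcal A_i-\mathcal A_i$, gives
$$|\mathcal L_F|\le2^{n(1/b+2\zeta\log|\mathcal A|)+o(n)}.$$

Fix $P\in\mathcal L_F$, and reveal the source on $F$ one position at a time. If $P_{i,j}>0$ and $X_{i,j}=\max\mathcal A_i$, then $\mathbf X+P\notin\mathcal A^n$. The same holds if $P_{i,j}<0$ and $X_{i,j}=\min\mathcal A_i$. By non-degeneracy, the conditional probability that $\mathbf X+P\in\mathcal A^n$ is at most $(1-p_0)^{\delta n/m}$.

If a candidate $\hat x$ differs from $\mathbf X$ in at least $\delta n$ positions, then $\hat x-\mathbf X\in\mathcal L_F$ for some residue class $F$. The probability that such a candidate exists is therefore at most
$$m\,2^{n(1/b+2\zeta\log|\mathcal A|)+o(n)}(1-p_0)^{\delta n/m}.$$
For small $\zeta$ and every sufficiently large $b$, this decays exponentially.

It remains to ensure that some candidate exists. In general, use (6) and let $b\to\infty$ slowly. For an i.i.d. source, fix $b$ with $\Pr(G^c)<\zeta/2$. By Hoeffding's inequality, $\mathbf X$ is then a candidate except with exponentially small probability. ∎

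**Proof of Theorem 5.** We add integer versions of the checks of an expander code [22]. Let $\nu-1$ be a large prime congruent to $1$ modulo $4$. For all large $n$, the construction of [21] gives a $\nu$-regular graph with between $n$ and $2n$ edges and second eigenvalue at most $2\sqrt\nu$. Place one encoder's symbols on the edges, padding with zeros.

Choose a prime $p$ with $\max(\nu,q)<p\le2\max(\nu,q)$, and put $t=\lceil4\sqrt\nu\rceil$. At each vertex, number the incident edges $1,\dots,\nu$ and form the integer sums
$$\sum_{e=1}^{\nu}(e^u\bmod p)\,x_e,\qquad 0\le u<t .$$
Use all these sums as the digits of one integer in base $\nu pq$. That integer is a linear form $\sum_jd_jx_j$ with integer coefficients. It takes at most $(4n/\nu)\,t\log(\nu pq)$ bits, which is at most $\epsilon n/2$ for large $\nu$. Put
$$D_{i,j}=\beta_i^{n-j}+\big\lceil q\beta_i^n/(\beta_i-1)\big\rceil\,d_j .$$
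Division with remainder recovers both $U_i$ and all the sums from the message.

Suppose that two distinct words have the same sums. By the Vandermonde determinant modulo $p$, the edges on which they differ form a subgraph of minimum degree greater than $4\sqrt\nu$. If this subgraph spans a fraction $\alpha$ of the vertices, the eigenvalue bound limits its average degree to $\alpha\nu+2\sqrt\nu$. Hence $\alpha\ge2/\sqrt\nu$, and the words differ in at least $8n/\nu$ positions.

Apply Theorem 4 with $\delta=3/\nu$. When that decoder succeeds, the sums identify each source word uniquely among the words within distance $3n/\nu$ of its estimate. ∎

## VII. Linear Programming Decoding: Proof of Theorem 7

**LP decoding needs linearly many measurements.** Fix $\mathbf Z$. Let $a$ be the objective vector, and let $\Gamma$ be the matrix of the $m+|\mathcal Z|$ constrained linear forms. If a binary word $x$ is decoded, it is also the only minimizer on $\{x'\in[0,1]^n:\Gamma x'=\Gamma x\}$.

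By strict complementarity [23], there is $\lambda$ such that $(a+\Gamma^T\lambda)_j$ is positive when $x_j=0$ and negative when $x_j=1$. Distinct decodable words thus correspond to distinct regions cut out by at most $n$ hyperplanes in $\mathbb R^{m+|\mathcal Z|}$. There are at most $\sum_{u\le m+|\mathcal Z|}\binom nu$ such regions. Reliable decoding requires this bound to be at least $2^{nH(X_1|Z_1)-o(n)}$. Hence $m\ge cn$.

**Every measurement wastes a constant number of bits.** Let $U_r$ be quantized output $r$. We claim that
$$\log L_r-H(U_r\mid\mathbf Z)=\big(\log L_r-H(U_r)\big)+I(U_r;\mathbf Z)\ge c.\tag{7}$$
If $U_r$ is at total variation distance at least $1/12$ from uniform, this follows from Pinsker's inequality.

Otherwise, the indicator $f$ of the top $\lfloor L_r/2\rfloor$ intervals has mean in $[1/4,3/4]$. Scale row $r$ to a Euclidean unit vector $w$, and put $\xi=\sum_jw_j(X_j-\mathbb EX_j)$. Then $f$ is a threshold function of $\xi$, with some threshold $t$, and
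$$\operatorname{Cov}(f,\xi)=\mathbb E[(f-\mathbb Ef)(\xi-t)]\ge\tfrac14\mathbb E|\xi-t|\ge\tfrac18\mathbb E|\xi|\ge c.$$
The last step uses $\mathbb E|\xi|\ge(\mathbb E\xi^2)^{3/2}/(\mathbb E\xi^4)^{1/2}$ and $\mathbb E\xi^4\le3$.

Put $\xi'=\mathbb E[\xi\mid\mathbf Z]$. Since the source is binary, $\mathbb E[\xi'\mid\mathbf X]=\rho\xi$, where $\rho=\operatorname{Var}\mathbb E[X_1|Z_1]/\operatorname{Var}X_1>0$. So $\operatorname{Cov}(f,\xi')\ge c$, and Cauchy–Schwarz gives $\operatorname{Var}\mathbb E[f\mid\mathbf Z]\ge c$. Pinsker's inequality now gives $I(f;\mathbf Z)\ge c$, which proves (7).

Summing (7) and using Fano's inequality,
$$\sum_r\log L_r\ge H(U_1,\dots,U_m\mid\mathbf Z)+cm\ge nH(X_1\mid Z_1)-o(n)+cm .$$
Together with $m\ge cn$, this proves the theorem. ∎

## VIII. Conclusion

One deterministic real measurement per source achieves the Slepian–Wolf rate-region. Distinct separated bases take the place of independent random binning. With correlated side information, however, no real matrix makes the LP relaxation rate-optimal.

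Three questions remain open here. Our argument gives no explicit bound on the $o(n)$ in Theorem 6. We have no polynomial-time decoder for the full-length geometric code. We also do not know whether extra digits of precision could replace the check sums in Theorem 5.

## Appendix: Proof of Lemma 8

Assume (a)–(c). We choose constants in the order $g,K,m,\gamma$, and then let $N\to\infty$. Constants in $O(\cdot)$ depend only on $\Lambda$. The symbol $\operatorname{avg}$ denotes the average over $m+K\le s\le N-m$, and $\mathrm{TV}$ denotes total variation distance.

**Step 1: resampling $B$ produces a displacement at many scales.** Let $B^{(s)}$ be a conditionally independent copy of $B$ given $([B]_s,C)$, and put $v_s=B^{(s)}-B$. Then $(B^{(s)},C)$ has the same law as $(B,C)$, and $\|\Lambda^sv_s\|<1$. Let $\Omega_s$ be the event $\|\Lambda^{s+g}v_s\|>1$.

Outside $\Omega_s$, knowing $B^{(s)}$ leaves at most $3^k$ values for $[B]_{s+g}$. In all cases, $[B]_s$ leaves at most $3^k2^{gR(J)}$ values. By conditional independence,
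$$H([B]_{s+g}\mid[B]_s,C)=H([B]_{s+g}\mid[B]_s,C,B^{(s)})\le1+k\log3+gR(J)\Pr(\Omega_s).$$
Apply the chain rule along each residue class modulo $g$. By (a), the left sides for $0\le s<N$ sum to at least $ghN-O(g^2)$. Taking $g\ge2(1+k\log3)/h$ gives
$$\operatorname{avg}\Pr(\Omega_s)\ge\frac h{2R(J)}-o(1)=10\tau-o(1).\tag{8}$$

**Step 2: the local law of $A$ is nearly invariant under this displacement.** Let $W_t$ be centered Gaussian with covariance $\Lambda^{-2t}$, realized as a sum of independent increments $W_u-W_{u+1}$, $u\ge t$. Take this noise independent of all the variables above. Put $A_t=A+W_t$ and $C_t=C+W_t$. By data processing, $I(B;A_t)$ and $I(B;C_t)$ are nondecreasing in $t$.

The Gaussian capacity bound gives $I(A;A_N\mid[A]_N)=O(1)$. Also $H([A]_0\mid A_0)=O(1)$, because the integer vector $[A]_0-\lfloor A_0\rfloor$ has bounded second moment. Hence (b) gives
$$I(B;A_N)-I(B;A_0)\le I(B;[A]_N)-I(B;[A]_0)+O(1)\le\gamma N+O(1).$$
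It also gives $I(B;C_N)\le\gamma N$. By the Markov property and telescoping,
$$\operatorname{avg}I(B;A_{s+m}\mid A_{s-m}),\quad\operatorname{avg}I(B;C_{s+m}\mid C_{s-m})\ \le\ 2m\gamma+o(1).\tag{9}$$

Fix $s$, and put
$$Y=A_{s-m},\qquad\Delta=A_{s+m}-A_{s-m}=C_{s+m}-C_{s-m}.$$
Let $\alpha_y$ be the law of $\Delta$ given $Y=y$. The pairs $(B,Y)$ and $(B,C_{s-m})$ determine each other, so they give the same conditional law for $\Delta$. Compare this law with $\alpha_Y$ and with the law of $\Delta$ given $C_{s-m}$. Pinsker's inequality and (9) give
$$\operatorname{avg}\mathbb E\,\mathrm{TV}\big(\alpha_Y,\operatorname{Law}(\Delta\mid C_{s-m})\big)\le O(\sqrt{m\gamma})+o(1).$$
The pair $(Y+v_s,C_{s-m})$ has the same law as $(Y,C_{s-m})$. By the triangle inequality,
$$\operatorname{avg}\mathbb E\,\mathrm{TV}(\alpha_Y,\alpha_{Y+v_s})\le O(\sqrt{m\gamma})+o(1).\tag{10}$$

Let $\pi_y$ be the law of $A_{s+m}$ given $Y=y$. It is $\alpha_y$ translated by $y$. Let $\Sigma$ be the covariance of $\Delta$, and write $\langle u,v\rangle=u^T\Sigma^{-1}v$, with norm $|\cdot|$. Since $\Delta$ is independent of $A_{s+m}$, the density of $\pi_y$ is proportional to $p(a)e^{-|a-y|^2/2}$, where $p$ is the density of $A_{s+m}$.

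Thus $\ln(d\pi_{y+v}/d\pi_y)(a)$ equals $\langle v,a\rangle$ plus a constant. Writing $\bar\alpha_y$ for the mean of $\alpha_y$, we have, in nats,
$$D(\pi_{y+v}\|\pi_y)+D(\pi_y\|\pi_{y+v})=\langle v,\ v+\bar\alpha_{y+v}-\bar\alpha_y\rangle .$$
Here $|v_s|=O(\beta_-^{-m})$ always, and $\mathbb E|\bar\alpha_{Y+v_s}|=\mathbb E|\bar\alpha_Y|\le\mathbb E|\Delta|\le\sqrt k$. Pinsker's inequality gives
$$\mathbb E\,\mathrm{TV}(\pi_Y,\pi_{Y+v_s})=O(\beta_-^{-m/2}).$$

Let $\varepsilon_s$ be the total variation distance between $\pi_Y$ and its translate by $v_s$. That translate is at distance $\mathrm{TV}(\alpha_Y,\alpha_{Y+v_s})$ from $\pi_{Y+v_s}$. With (10), this gives
$$\operatorname{avg}\mathbb E\,\varepsilon_s\le O\big(\beta_-^{-m/2}+\sqrt{m\gamma}\big)+o(1).\tag{11}$$

**Step 3: near-invariance contradicts thinness.** Let $v\ne0$. Call an integer $u$ *aligned* if one coordinate of $\Lambda^uv$ is, in absolute value, at least $2L$ times every other.

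Since the bases are distinct, two nonzero coordinates $i,l$ are within a factor $2L$ of each other for at most $1+2\log(2L)/|R_i-R_l|$ values of $u$. So there is $K$, independent of $v$, such that at least half of any $K$ consecutive integers are aligned. Put $K_1=\lceil\beta_+^{g+K}\rceil$.

Suppose that $\Omega_s$ occurs, and let $u\in(s-K,s]$ be aligned for $v_s$. Then $1/K_1\le\|\Lambda^uv_s\|<1$. The integer $j_0=\lceil1/\|\Lambda^uv_s\|\rceil$ is at most $K_1$, and $w=j_0\Lambda^uv_s$ meets the conditions in the definition of thinness.

Let $F_u$ be the set of $a$ for which $\Lambda^ua$ is at distance at least $1$ from $E_u$. For every $a$, at least half of the points $a+jj_0v_s$, $1\le j\le L$, lie in $F_u$. Integrate over $a\sim\pi_Y$. Each translation by $v_s$ changes $\pi_Y$ by at most $\varepsilon_s$ in total variation, so
$$\tfrac12\le\pi_Y(F_u)+LK_1\varepsilon_s .$$
Averaging over $u$, we obtain, whether or not $\Omega_s$ occurs,
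$$\tfrac14\mathbf 1_{\Omega_s}\le\frac1K\sum_{u=s-K+1}^s\pi_Y(F_u)+LK_1\varepsilon_s .\tag{12}$$
For $u\le s$, Chebyshev's inequality gives
$$\mathbb E\,\pi_Y(F_u)=\Pr(A_{s+m}\in F_u)\le\Pr(\Lambda^uA\notin E_u)+k\beta_-^{-2m}.$$
Take expectations in (12) and average over $s$. By (8), (11) and (c),
$$\tfrac52\tau\le\tau+k\beta_-^{-2m}+LK_1\,O\big(\beta_-^{-m/2}+\sqrt{m\gamma}\big)+o(1).$$
This fails if $m$ is large, $\gamma$ is then small, and $N$ is then large. ∎
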